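# How much of the solution to Witsenhausen's counterexample survives arbitrary noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian initial state and iid noise confined to an interval of length $2a$, Grover and Sahai determined the optimal cost of Witsenhausen's counterexample within a factor $200\rho$, where $\rho=a^2e^{-2h(Z)}$. This paper asks whether the dependence on the noise can be removed.

For strategies, it can, in the limit of long vectors. With a Gaussian state and *any* iid noise of finite variance and finite differential entropy, single-letter dirty-paper coding is within a factor $\max\{267,\,7+2\ln k\}$ of optimal, where $k^2$ is the weight on the input cost.

For efficient computation, it cannot. When $k$ and a piecewise constant noise density are part of the input, approximating the optimal cost within $O(\rho^{1-\epsilon})$ is NP-hard for every $\epsilon>0$. This holds with a Gaussian state and real-valued controls, at every vector length and in the infinite-length limit. The hard instances have large $k$. In the limit this is unavoidable, because an explicit formula gives the cost within $O(1+k^2)$. The same threshold in $\rho$ holds for adversarial noise ranging over a finite union of intervals.

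## I. Introduction

The Gaussian version of Witsenhausen's counterexample [1] is understood to within a constant factor. Quantization can beat linear control by an unbounded factor [2]. Together with linear strategies, it is approximately optimal at every vector length [3], [4], and dirty-paper coding narrows the gap for long vectors [3], [5]. At the usual benchmark parameters, the scalar cost has recently been certified to within 0.01% [6].

A toy problem is useful only if its lessons outlast its assumptions. Responding to an objection of Doyle, Grover and Sahai [7] tested the Gaussian assumption. They showed that quantization and linear strategies remain within a factor $200\rho$ of optimal for any bounded noise. Up to a constant, $\rho$ is the squared range of the noise divided by its entropy power. They pointed out that $\rho$ can be arbitrarily large, and that better signaling strategies would then be required. Two questions follow. Is there a family of strategies whose guarantee does not depend on the noise? And can the optimal cost be estimated more accurately than within a factor $\rho$?

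The first question has a positive answer for long vectors (Section III). The family is dirty-paper coding [8], [9] with a general auxiliary variable, which Choudhuri and Mitra [10] applied to implicit channels under the name of hybrid coding. Our contribution is the converse. The usual converse does not apply, because the second controller may use all its observations to estimate each coordinate. We give that controller an additional Gaussian observation and then optimize how much of it the codeword should carry. For a Gaussian state, the resulting factor is independent of the noise and of the state variance, and grows only logarithmically in $k$.

The second question has a negative answer unless P = NP (Section IV). No polynomial-time algorithm improves the factor $\rho$ to $\rho^{1-\epsilon}$. Under the exponential time hypothesis (ETH), none improves it by more than a fixed power of $\ln\rho$. As a guarantee over all parameters, the three-term formula of [7] is therefore essentially the best possible. This remains true in the infinite-length limit, which was introduced to make the problem tractable. Section V carries the conclusion over to the adversarial formulation.

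The closest earlier hardness results concern the discrete Witsenhausen problem. Papadimitriou and Tsitsiklis [11] proved it NP-complete, and Olshevsky [12] proved it inapproximable by a reduction from graph coloring. In those works the state and noise laws are both designed by the reduction, the problem is scalar, and the controls must be integers. The last restriction is essential: with real controls, an arbitrarily small input makes their states decodable. Here the state is Gaussian, the controls are unrestricted, and the controllers may code over blocks of any length. The graph must therefore be hidden in the additive structure of the noise. Cohen and Zamir [13] showed earlier that such structure matters for dirty-paper coding.

## II. Notation and problem statement

Vectors of length $m$ are bold, logarithms are natural, and $h_b$ is the binary entropy function. We use the bound $h_b(x)\le2\sqrt x$. The first controller observes $\mathbf X_0$ and moves the state to $\mathbf X_1=\mathbf X_0+\mathbf U_1$. The second observes $\mathbf Y=\mathbf X_1+\mathbf Z$ and applies $\mathbf U_2$. Strategies are measurable maps, and the cost is
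$$\tfrac1m k^2\|\mathbf U_1\|^2+\tfrac1m\|\mathbf X_1-\mathbf U_2\|^2 .\tag{1}$$

### A. The stochastic formulation

The state is iid $\mathcal N(0,\sigma_0^2)$ unless stated otherwise. The noise is iid and independent of the state, with finite variance $\sigma_z^2$ and finite differential entropy $h(Z)$. The expectation of (1) is written $k^2P+D$, and its infimum over strategies is $J_m$. Since $mJ_m$ is subadditive,
$$J_\infty:=\lim_m J_m=\inf_mJ_m\le J_m\le J_1 .$$

For bounded noise, let $2a$ be the length of the smallest interval containing its support, and put $\rho=a^2e^{-2h(Z)}$. After translation and scaling, Theorems 1–3 of [7] give, for every $m$,
$$J_m\le\min\Big\{k^2a^2,\ \frac{\sigma_0^2\sigma_z^2}{\sigma_0^2+\sigma_z^2},\ k^2\sigma_0^2\Big\}\le200\rho\,J_m.\tag{2}$$

In computational statements, an *instance* consists of rational $k$ and $\sigma_0$ and a piecewise constant noise density, with its rational breakpoints and heights listed explicitly. An *$\alpha$-approximation* of $J$ is a number in $[J,\alpha J]$.

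### B. The adversarial formulation

Here an instance consists of $k$ and a finite union $\Omega$ of bounded half-open intervals with rational endpoints. A strategy is charged the supremum of (1) over $\mathbf x_0\in\mathbb R^m$ and $\mathbf z\in\Omega^m$. The optimal cost is $J_m^{\rm adv}$, and $J_\infty^{\rm adv}=\inf_mJ_m^{\rm adv}$. We put $\rho_{\rm adv}=a^2/|\Omega|^2$, where $2a$ is the diameter of $\Omega$ and $|\Omega|$ is its Lebesgue measure. In [7], $\Omega$ is a single interval.

## III. Strategies for arbitrary noise

A *scheme* is a joint law of $(X_0,X_1,V)$ such that $X_0$ has the law of one state coordinate, $\mathbb EX_1^2<\infty$, $V$ takes values in a standard Borel space, and $I(V;X_0)<\infty$. With $Z$ independent of these variables and $Y=X_1+Z$, its *cost* and *deficit* are
$$\mathrm{cost}=k^2\,\mathbb E(X_1-X_0)^2+\mathrm{mmse}(X_1|V,Y),\qquad \Delta=I(V;X_0)-I(V;Y).$$
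Let $J_{\rm DPC}$ be the infimum of the cost over schemes with $\Delta\le0$.

Two schemes can be mixed using an independent coin that is appended to $V$. The cost is then averaged, and the deficit is at most the average. Also, taking $V=X_1$ to be a fair sign independent of $X_0$ gives $\Delta<0$. The infimum may therefore be restricted to $\Delta<0$. By Lagrange duality there is also a finite $\nu\ge0$ such that
$$\mathrm{cost}+\nu\Delta\ge J_{\rm DPC}\quad\text{for every scheme.}\tag{3}$$

### A. An upper bound on the costs

**Theorem 1.** *For any iid state of finite variance, $J_\infty\le J_{\rm DPC}$.*

*Proof.* This is the known hybrid-coding bound [10]. We include the argument because the alphabets and costs here are unbounded.

Fix $\epsilon>0$ and a scheme with $\Delta<0$ and power $P$. Along refining quantizations of $V$, both mutual informations and the mmse converge, so we may take $V$ finite. Choose a bounded function $\hat z$ with $\mathbb E(Z-\hat z(V,Y))^2\le\mathrm{mmse}(X_1|V,Y)+\epsilon$. Draw $\lceil e^{mr}\rceil$ codewords iid from the law of $V$, where $I(V;X_0)<r<I(V;Y)$.

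In an ideal experiment, a codeword is picked uniformly and $(\mathbf X_0,\mathbf X_1)$ is generated from it memorylessly. Since $r<I(V;Y)$, the codeword can be decoded from $\mathbf Y$ with probability $1-o(1)$. Since $r>I(V;X_0)$, the soft-covering lemma [14] shows that the law of $\mathbf X_0$ given the codebook is within $o(1)$ of the true state law in expected total variation.

The first controller samples the codeword and $\mathbf X_1$ from their ideal conditional law given $\mathbf X_0$ and the codebook. It applies zero input instead if $\|\mathbf U_1\|^2>m(P+\epsilon)$. The second controller decodes $\widehat{\mathbf V}$ and applies $Y_i-\hat z(\widehat V_i,Y_i)$ in coordinate $i$.

The real and ideal experiments can be coupled to agree, with correct decoding, outside an event of probability $o(1)$. The second-stage cost is at most $2\|\mathbf Z\|^2/m+2\|\hat z\|_\infty^2$, which is uniformly integrable, so this event contributes $o(1)$. Fixing a good value of the controllers' randomness and letting $\epsilon\to0$ completes the proof. ∎

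### B. A lower bound on the costs

**Theorem 2.** *For any iid state of finite variance and every $s\ge1$,*
$$sJ_\infty\ \ge\ J_{\rm DPC}-e^{-s}\min\{\sigma_z^2,\ e\nu/2\}.\tag{4}$$
*In particular, $J_{\rm DPC}\le\big(2+\ln(\sigma_z^2/J_\infty)\big)J_\infty$ whenever $J_\infty>0$.*

*Proof.* We extract from one block strategy a one-parameter family of schemes.

**Lemma 1.** *Fix a strategy of any length with finite $P$ and $D$, and fix $\tau>0$. There are schemes indexed by $g\in[0,\tau]$, all of power $P$, whose errors $\mathcal E(g)$ and deficits $\Delta(g)$ satisfy*
$$\mathcal E(g)\le\min\{\sigma_z^2,1/g\},\qquad \Delta(g)\le\frac12\Big(\tau D-\int_g^\tau\mathcal E\Big).$$

The proof is in Appendix A. Put $x=J_{\rm DPC}-k^2P-\nu\tau D/2$. Applying (3) to each of these schemes gives
$$\mathcal E(g)\ge\phi(g):=x+\frac\nu2\int_g^\tau\mathcal E .$$
Hence $\phi'\le-\nu\phi/2$ almost everywhere, and $\phi(\tau)=x$. It follows that $\mathcal E(g)\ge\phi(g)\ge xe^{\nu(\tau-g)/2}$, that is,
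$$J_{\rm DPC}\le k^2P+\frac{\nu\tau}2D+\mathcal E(g)\,e^{-\nu(\tau-g)/2}.$$

If $\nu=0$, let $g=\tau\to\infty$ to obtain $J_{\rm DPC}\le k^2P$. Otherwise take $\tau=2s/\nu$, and use either $g=0$ or $g=2/\nu$. Since $k^2P+sD\le s(k^2P+D)$, taking the infimum over strategies proves (4).

For the last claim, note that $J_\infty\le\sigma_z^2$ and take $s=1+\ln(\sigma_z^2/J_\infty)$. ∎

### C. Dirty-paper coding is approximately optimal for every noise

Let $G\sim\mathcal N(0,\sigma_0^2/2)$ be independent of $Z$, and define
$$I_0=h(G+Z)-h(Z),\qquad\kappa=\sigma_0^2e^{-2I_0}.$$

**Theorem 3.** *For a Gaussian state and any iid noise of finite variance and finite differential entropy,*
$$J_\infty\le J_{\rm DPC}\le\max\{267,\ 7+2\ln k\}\,J_\infty,\tag{5}$$
$$\tfrac1{18}\min\{1,k^2\}\,\kappa\le J_\infty\le15k^2\kappa .\tag{6}$$

*Proof.* We first show that every strategy has $P+D\ge\kappa/18$. The argument combines the distortion-rate bound of [7] with the near-optimality of Gaussian inputs, as in [15].

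The claim is clear if $P>\sigma_0^2$. Otherwise $\mathbb E\|\mathbf X_1\|^2\le4m\sigma_0^2$. With $\mathbf G$ an independent iid vector distributed as $G$, data processing gives
$$h(\mathbf Y)\le h(\mathbf X_1+\mathbf G+\mathbf Z)\le h(\mathbf G+\mathbf Z)+I(\mathbf X_1;\mathbf X_1+\mathbf G)\le h(\mathbf G+\mathbf Z)+m\ln3 .$$
Thus $I(\mathbf X_0;\mathbf U_2)\le h(\mathbf Y)-h(\mathbf Z)\le m(I_0+\ln3)$. The Gaussian distortion-rate function now gives
$$2(P+D)\ge\tfrac1m\mathbb E\|\mathbf X_0-\mathbf U_2\|^2\ge\kappa/9 .$$
This proves the lower bound in (6).

*Case 1: $\sigma_0^2<2e^2\kappa$.* Zero input and zero forcing are schemes with constant $V$. Hence
$$J_{\rm DPC}\le\min\{1,k^2\}\sigma_0^2\le2e^2\min\{1,k^2\}\kappa\le267J_\infty .$$

*Case 2: $\sigma_0^2\ge2e^2\kappa$.* Take $V=X_1\sim\mathcal N(0,\sigma_0^2-e^2\kappa)$, and let $X_0-X_1\sim\mathcal N(0,e^2\kappa)$ be independent of it. Then $I(V;X_0)=I_0-1$ and $I(V;Y)\ge I_0$. This scheme has $\Delta\le-1$ and cost $e^2k^2\kappa$, so (3) gives
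$$J_{\rm DPC}+\nu\le e^2k^2\kappa\le134\max\{1,k^2\}J_\infty .$$
Using this bound on $\nu$ in (4), with $s=6+\ln\max\{1,k^2\}$, gives $J_{\rm DPC}\le(s+1)J_\infty$.

This proves (5). In both cases $J_{\rm DPC}\le2e^2k^2\kappa$, which completes (6). ∎

*Remark.* For an instance, $\kappa$ can be computed within an absolute constant factor in polynomial time. Indeed, let $K=\lfloor Z/\sigma_0\rfloor$. Then $h(G+Z|K)=\ln\sigma_0+O(1)$ and $H(K|G+Z)=O(1)$, so $h(G+Z)=H(K)+\ln\sigma_0+O(1)$. Both $H(K)$ and $h(Z)$ are sums of polynomially many terms once equal probabilities are grouped. Hence (2) and (6) give a polynomial-time $O(\min\{\rho,1+k^2\})$-approximation of $J_\infty$.

We do not know whether the term $\ln k$ in (5) is necessary. Theorem 3 makes no claim about finite $m$.

## IV. The factor $\rho$ cannot be improved efficiently

From a graph $\mathcal G$ on the vertices $1,\dots,n$, with $n\ge2$, we build a noise with a very large jump governed by a fair bit. The second controller must recover this bit or pay heavily. A 3-coloring of $\mathcal G$ lets the first controller convey the bit through the fractional part of the state, using inputs of size one. Without a 3-coloring, slightly less than one bit can be conveyed. The noise is also smeared over $M$ consecutive integers, so the missing information can be bought only with inputs of size about $M$.

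### A. From a graph to a tile

Let $\mathbb T=\mathbb R/\mathbb Z$, and give $\mathbb T^4$ the maximum metric. We write its points as triples whose middle entry lies in $\mathbb C/\mathbb Z[i]$. Put $N=8n$ and $\omega(t)=e^{2\pi it/N}$. A real number $t$ *belongs to* vertex $u$ if its distance from $4u$ modulo $N/2$ is less than 1.

For $d=1,\dots,N-1$, let $K_d\subset\mathbb T^4$ be the set of points
$$\Big(0,\ \tfrac1{20}\big(\omega(t)-\omega(t+d)\big),\ \psi\Big),\qquad t\in\mathbb R,\ \psi\in\mathbb T,$$
subject to $\psi=\pm1/3$ whenever $t$ and $t+d$ belong to adjacent vertices. This restriction applies on an open set of $t$, so $K_d$ is compact. The middle entry acts as a clock, and the last entry compares colors.

**Lemma 2.** *There is an absolute rational constant $c_0\in(0,1)$ such that the following hold with $\lambda=c_0/N^2$.*

*(a) If $\mathcal G$ is 3-colorable, there is an $N$-periodic 1-Lipschitz map $F:\mathbb R\to\mathbb T^4$ with $F(t)-F(t+d)\in K_d$ for all $t$ and $d$.*

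*(b) If $\xi_0,\dots,\xi_{N-1}\in\mathbb T^4$ satisfy $\mathrm{dist}(\xi_t-\xi_{t'},K_{t'-t})\le\lambda$ for all $t<t'$, then $\mathcal G$ is 3-colorable.*

*Proof.* See Appendix B. ∎

A single set can test all these constraints. Let $1/b$ be the least multiple of 4 with $b\le\lambda/300$. A *box* is a half-open cube of the grid of side $b$ in $\mathbb T^4$. Define
$$o=(\tfrac14,0,0),\qquad \chi=(\tfrac12,0,0),\qquad\mathcal H=o+[-b,b)^4,$$
$$\mathcal C=\big(([0,\tfrac12)\times\mathbb T^3)\setminus\mathcal H\big)\cup(\mathcal H+\chi).$$
The set $\mathcal C$ is a union of boxes, and $\mathcal C$ and $\mathcal C+\chi$ partition $\mathbb T^4$.

The *clearance* of a pair $(d,\mathcal B)$, with $\mathcal B$ a box, is the distance from $\mathcal B+K_d$ to the complement of $\mathcal C$. Using a fine rational grid of values $(t,\psi)$, it can be computed within $b/4$ in time $n^{O(1)}$. We can therefore list pairs $(d_j,\mathcal B_j)$, $j=1,\dots,R$, so that every listed pair has clearance at least $b$, and every pair of clearance at least $2b$ is listed. Here $R\le Nb^{-4}$. The list contains a pair with $d=1$, namely the one whose box contains $(1/8,0,0)$.

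**Lemma 3.** *If $\mathcal G$ is not 3-colorable, then for any $\xi_0,\dots,\xi_{N-1}\in\mathbb T^4$ there are $j$ and $t$, with $0\le t<t+d_j<N$, such that $\mathcal B_j+\xi_t-\xi_{t+d_j}$ is disjoint from $\mathcal C$.*

*Proof.* By Lemma 2(b), some difference $\xi=\xi_t-\xi_{t+d}$ is at distance more than $\lambda$ from $K_d$. Let $\alpha$ be its first coordinate. Recall that all points of $K_d$ have first coordinate zero.

*Case 1: $\alpha\in[-1/8,1/8]$.* Let $\mathcal B$ contain $o-\xi$. Then $\mathcal B+\xi\subset\mathcal H$. The set $o-\xi+K_d$ has first coordinate in $[1/8,3/8]$ and is at distance more than $\lambda$ from $o$. So the clearance of $(d,\mathcal B)$ is at least $2b$.

*Case 2: $\alpha\in(1/8,7/8)$.* The numbers $p\in[1/32,15/32]$ with $p+\alpha\in[17/32,31/32]$ form an interval of length more than $1/16$, which exceeds $16b$. Choose such a $p$ with $|p-1/4|>4b$ and $|p+\alpha-3/4|>4b$. The box $\mathcal B$ containing $(p,0,0)$ has clearance at least $2b$, and $\mathcal B+\xi$ misses $\mathcal C$. ∎

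### B. From the tile to a noise

Set
$$\zeta=\frac1{16N^2R},\qquad\eta=b^4\zeta^2,\qquad\delta=\eta\zeta,\qquad q=\frac{80}{b\delta}.$$
Both $1/\delta$ and $q$ are integers of size $n^{O(1)}$, and $q$ is an even multiple of $1/b$. A *cell* is a half-open cube of the grid of side $1/q$. Let $\mathcal A$ be obtained from $\mathcal C$ by deleting the five outermost layers of cells from each of its boxes.

The homomorphism
$$\iota:\mathbb T\to\mathbb T^4,\qquad\iota(\theta)=(\theta,q\theta,q^2\theta,q^3\theta),$$
sends $1/2$ to $\chi$. The preimage of a cell is specified by four base-$q$ digits, so it is an interval of length $q^{-4}$. The sets $A=\iota^{-1}(\mathcal A)$ and $B_j=\iota^{-1}(\mathcal B_j)$ therefore satisfy
$$|B_j|=b^4,\qquad|A|=\tfrac12\Big(1-\frac{10}{qb}\Big)^4\ge\tfrac12e^{-\delta}.\tag{7}$$

Define a random pair $(\Xi,\Theta)\in\mathbb Z\times[0,1)$ by choosing a branch:

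- On the *main branch*, of probability $1-\eta$, $\Xi=0$ and $\Theta$ is uniform on $A$.
- On *branch $j$*, of probability $\eta/R$, $\Xi=d_j$ and $\Theta$ is uniform on $B_j$.

Fix an integer $M\ge400/\delta^2$, and put $\ell=qM$ and $L=\ell NM$. Independently, let $\Upsilon$ be uniform on $\{0,\dots,M-1\}$ and let $\mu$ be a fair bit. The instance is
$$Z'=\ell\,\Xi+\Upsilon+\Theta,\qquad Z=Z'+\mu\big(L+\tfrac12\big),\qquad k=M,\qquad\sigma_0=ML.\tag{8}$$
Note that $0\le Z'\le\ell N=L/M$.

The density of $Z$ is supported on at most $2NMq^4$ intervals of length $q^{-4}$ and is constant on each. The instance can thus be written down in time polynomial in $n$ and $M$.

We have $L/2\le a\le L$ and $h(Z)\le\ln(2NM)$. Conditioning on $\mu$ and the branch gives
$$h(Z)\ge\ln M+(1-\eta)\ln|A|+\eta\ln b^4\ge\ln M-2 .$$
Consequently
$$M^2\le\rho\le e^4q^2N^2M^2.\tag{9}$$

### C. An upper bound on the costs for colorable graphs

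**Theorem 4.** *If $\mathcal G$ is 3-colorable, then some scalar strategy for the instance (8) has cost at most $2q^2N^2M^2$ for every initial state and every possible value of $Z$.*

*Proof.* Take $F$ from Lemma 2(a). The image of $\iota$ meets every cell, so for each integer $y$ there is $f(y)\in[0,1)$ with $\iota(f(y))$ within $1/q$ of $F(y/\ell)$. The first controller computes $y=\lfloor X_0\rfloor$ and sets $X_1=y+f(y)$. Thus $|U_1|\le1$.

The second controller computes $y'=\lfloor Y\rfloor$. We have $y'=y+\ell\,\Xi+\mu L+r$ with $0\le r\le M+1$. Here $r/\ell\le2/q$, and $L/\ell$ is a multiple of $N$. Writing $t=y/\ell$, we find that $\iota(Y-f(y'))$ is within $4/q$ of
$$\mu\chi+\big[\iota(\Theta)+F(t)-F(t+\Xi)\big].$$

On the main branch, the bracket lies in $\mathcal A$. On branch $j$, it lies in $\mathcal B_j+K_{d_j}$. In either case every point within $4/q$ of the bracket lies in $\mathcal C$. Hence $\iota(Y-f(y'))\in\mathcal C+\mu\chi$, and this determines $\mu$.

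The second controller applies $U_2=Y-\mu(L+1/2)$, so that $|X_1-U_2|=Z'\le qNM$. The cost is at most $M^2+q^2N^2M^2$. ∎

### D. A lower bound on the costs for non-colorable graphs

**Theorem 5.** *If $\mathcal G$ is not 3-colorable, then the instance (8) has $J_\infty\ge(\delta^2/84)^2M^4$.*

*Proof.* We use two entropy inequalities. Entropy on $\mathbb Z\times\mathbb T$ is taken with respect to counting measure times Lebesgue measure.

**Lemma 4.** *Suppose $\mathcal G$ is not 3-colorable. If $(W,\Phi)\in\mathbb Z\times\mathbb T$ is independent of $(\Xi,\Theta)$ and $H(W)<\infty$, then*
$$h(W+\Xi,\Phi+\Theta)\ge H(W)-\ln2+\delta .$$

**Lemma 5.** *Suppose $\mathcal G$ is not 3-colorable. If a real pair $(S,X)$ is independent of $Z'$ and has finite second moments, and $S$ has a density, then*
$$h(X+Z')\ge h(S)-\ln2+\frac\delta2-\frac{12}{\delta M}\,\mathbb E|X-S| .$$

These are proved in Appendices C and D, the second from the first.

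Fix a strategy of any length $m$ with finite cost $J=M^2P+D$. Let $\mathbf Y'=\mathbf X_1+\mathbf Z'$ and
$$V_i=(Y'_1,\dots,Y'_{i-1},X_{0,i+1},\dots,X_{0,m}).$$
The entropies $h(Y'_1,\dots,Y'_i,X_{0,i+1},\dots,X_{0,m})$ are finite, since the second moments and $h(Z')$ are finite. Telescoping them gives
$$h(\mathbf Y')-h(\mathbf X_0)=\sum_i\big[h(Y'_i|V_i)-h(X_{0,i}|V_i)\big].$$
The variable $Z'_i$ is independent of $(V_i,X_{0,i},X_{1,i})$, so Lemma 5 applies conditionally on $V_i$. Therefore
$$\tfrac1mh(\mathbf Y')\ge h(X_0)-\ln2+\frac\delta2-\frac{12\sqrt P}{\delta M}.\tag{10}$$

Next, guess $\mu_i=1$ exactly when $Y_i-U_{2,i}>L/2$. An error requires $|X_{1,i}-U_{2,i}|\ge L/4$, so the average error probability is at most $16D/L^2$. By Fano's inequality,
$$\tfrac1m\big(h(\mathbf Y)-h(\mathbf Y')\big)=\tfrac1mI(\boldsymbol\mu;\mathbf Y)\ge\ln2-\frac{8\sqrt D}L.\tag{11}$$

Finally, $\mathbb E\|\mathbf Y\|^2\le m(\sigma_0+\sqrt P+2L)^2$. The Gaussian maximizes entropy for a given second moment, so
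$$\tfrac1mh(\mathbf Y)\le h(X_0)+\frac{\sqrt P+2L}{\sigma_0}.\tag{12}$$

Each of $\sqrt P/M$, $\sqrt D/L$ and $\sqrt P/\sigma_0$ is at most $\sqrt J/M^2$. Also $2L/\sigma_0=2/M\le\delta/4$. Combining (10)–(12),
$$\frac\delta4\le\Big(\frac{12}\delta+9\Big)\frac{\sqrt J}{M^2}\le\frac{21\sqrt J}{\delta M^2},$$
which is the claim. ∎

### E. The approximation threshold

**Theorem 6.** *Consider instances with a Gaussian state and a piecewise constant noise density. Fix $C\ge1$ and $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns, on every instance, a number $\widehat J$ with*
$$J_\infty\le\widehat J\le C(\rho+k^2)^{1-\epsilon}J_1 .\tag{13}$$
*In particular, for each $m\in\{1,2,\dots,\infty\}$, there is then no polynomial-time $C\rho^{1-\epsilon}$-approximation of $J_m$. Under ETH, there is an absolute constant $c'$ for which the same holds with the factor $C\rho/\ln^{c'}(2+\rho)$.*

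*Proof.* By (9) and Theorems 4 and 5, there is an absolute constant $c$ such that, for every $M\ge n^c$, the instance (8) has $\rho+k^2\le n^cM^2$ and
$$J_1\le n^cM^2\ \text{ if $\mathcal G$ is 3-colorable},\qquad J_\infty\ge n^{-c}M^4\ \text{ otherwise}.$$

Take $M=\lceil n^{2c/\epsilon}\rceil$, so that the instance has polynomial size. For a 3-colorable graph, (13) gives
$$\widehat J\le Cn^{2c}M^{4-2\epsilon}\le Cn^{-2c}M^4 .$$
For large $n$ this is less than $n^{-c}M^4$. So $\widehat J$ decides 3-colorability, which is NP-complete.

For the last claim, take $M=2^{\lceil\sqrt n\rceil}$ and $c'=8c$. By (9), $\ln\rho\ge\sqrt n$, so again $\widehat J\le Cn^{-2c}M^4$ for a 3-colorable graph. This decides 3-colorability in time $2^{O(\sqrt n)}$. ETH excludes time $2^{o(n)}$ for that problem [16]. ∎

*Remark.* The exponent of $\rho$ in (2) is thus optimal at every vector length, and so is the exponent of $k$ in the ratio of the bounds (6). By (5), the single-letter quantity $J_{\rm DPC}$ is itself hard to approximate. Theorem 6 lets $k$ and the noise vary with the input. It does not address the scalar problem at a fixed $k$, or any one fixed noise law.

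## V. Adversarial noise and state

**Theorem 7.** *Let the noise set be a finite union of intervals, and fix $m\in\{1,2,\dots,\infty\}$. Then $a^2\min\{1,k^2\}$ is a $4\pi e\,\rho_{\rm adv}$-approximation of $J_m^{\rm adv}$. Unless P = NP, there is no polynomial-time $C\rho_{\rm adv}^{1-\epsilon}$-approximation for any fixed $C\ge1$ and $\epsilon\in(0,1)$.*

*Proof.* *Approximation:* We follow the proof of [7, Theorem 4]. Quantization with step $2a$ costs at most $k^2a^2$, and zero input costs at most $a^2$. A worst-case cost is at least any average cost. Applying [7, Theorem 2] with noise uniform on $\Omega$, and letting $\sigma_0\to\infty$, gives
$$J_m^{\rm adv}\ge\inf_{P\ge0}\ k^2P+\Big(\Big(\frac{|\Omega|}{\sqrt{2\pi e}}-\sqrt P\Big)^+\Big)^2=\frac{k^2}{1+k^2}\cdot\frac{|\Omega|^2}{2\pi e}.$$
The ratio of the two bounds is at most $4\pi e\,\rho_{\rm adv}$.

*Hardness:* Let $\Omega$ be the set of possible values of $Z$ in (8). Since $e^{h(Z)}\le|\Omega|$, we have $\rho_{\rm adv}\le\rho$. The bound of Theorem 4 holds for every realization, so it bounds $J_m^{\rm adv}$ from above. The bound of Theorem 5 bounds it from below, because $J_m^{\rm adv}\ge J_\infty$. The proof of Theorem 6 now applies unchanged. ∎

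## Appendix A: Schemes from a block strategy (Lemma 1)

Let $\mathbf T=\sqrt\tau\,\mathbf X_1+\mathbf G$, where $\mathbf G$ is now an independent standard Gaussian vector. Put $O_i=(Y_i,T_i)$ and
$$V_i=(O_1,\dots,O_{i-1},X_{0,i+1},\dots,X_{0,m}).$$
The pair $(Z_i,G_i)$ is independent of $(V_i,X_{0,i},X_{1,i})$. All entropies below are finite, because the second moments and $h(Z)$ are finite.

As in the Gelfand–Pinsker converse [8], independence of the state coordinates and the Csiszár sum identity [17] give
$$\sum_iI(V_i;X_{0,i})=\sum_iI(O_i;X_{0,i+1},\dots,X_{0,m}\mid O_1,\dots,O_{i-1})=h(\mathbf O)-\sum_ih(O_i|V_i).$$
Since $\mathbf U_2$ is a function of $\mathbf Y$,
$$h(\mathbf O)\le\sum_ih(Y_i)+h(\mathbf T-\sqrt\tau\,\mathbf U_2)\le\sum_ih(Y_i)+h(\mathbf G)+\frac{m\tau D}2 .$$
We also have $h(O_i|V_i)=h(Y_i|V_i)+h(G_i)+I(X_{1,i};T_i|V_i,Y_i)$. Together these yield
$$\frac1m\sum_i\big[I(V_i;X_{0,i})-I(V_i;Y_i)+I(X_{1,i};T_i|V_i,Y_i)\big]\le\frac{\tau D}2 .$$

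Let $Q$ be an independent uniform index, and take $X_0=X_{0,Q}$, $X_1=X_{1,Q}$ and $V=(Q,V_Q)$. This is a scheme of power $P$. Call its deficit $\Delta$.

With a fresh standard Gaussian $G$, put $T^{(g)}=\sqrt g\,X_1+G$ and $\mathcal E(g)=\mathrm{mmse}(X_1|V,T^{(g)},Y)$. Estimating from $Y$ alone or from $T^{(g)}$ alone shows that $\mathcal E(g)\le\min\{\sigma_z^2,1/g\}$. The I-MMSE identity [18], applied conditionally on $(V,Y)$, states that
$$I(X_1;T^{(g)}|V,Y)=\frac12\int_0^g\mathcal E .$$
Since $Q$ is independent of $X_0$ and $I(V;Y)\ge I(V_Q;Y|Q)$, the preceding inequality gives
$$\Delta+\frac12\int_0^\tau\mathcal E\le\frac{\tau D}2.\tag{14}$$

The scheme with index $g$ uses the auxiliary variable $(V,T^{(g)})$. Given $X_1$, the variable $T^{(g)}$ is independent of $(X_0,V,Y)$. Hence
$$\begin{aligned}\Delta(g)&=\Delta+I(T^{(g)};X_0|V)-I(T^{(g)};Y|V)\\&\le\Delta+I(T^{(g)};X_1|V)-I(T^{(g)};Y|V)\\&=\Delta+I(T^{(g)};X_1|V,Y)=\Delta+\frac12\int_0^g\mathcal E .\end{aligned}$$
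Combining this with (14) proves the lemma. ∎

## Appendix B: Colorings and the clock (Lemma 2)

*(a)* Use the colors $0,1/3,2/3\in\mathbb T$. Let $\Psi$ be $N/2$-periodic and equal to the color of $u$ at times belonging to $u$. On the gaps, which have length 2, interpolate along a shortest arc. Then $F(t)=(0,\omega(t)/20,\Psi(t))$ has the required properties.

*(b)* All implied constants below are absolute, and $c_0$ is chosen small relative to them.

The middle entries of the $\xi_t$ have lifts $w_t\in\mathbb C$ with $|w_t-w_0|<1/8$. Their differences are too small to wrap around the torus. So, with $z_t=20w_t$, for each $t<t'$ and $d=t'-t$ we have
$$z_t-z_{t'}=\omega(s)-\omega(s+d)+O(\lambda),\tag{15}$$
where $s$ is a time parameter of a nearest point of $K_d$. In particular, $|z_t-z_{t'}|=|\omega(t)-\omega(t')|+O(\lambda)$.

Translate so that $z_0=-z_{N/2}$. The parallelogram law gives
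$$|z_t|^2=\tfrac12|z_t-z_0|^2+\tfrac12|z_t-z_{N/2}|^2-\tfrac14|z_0-z_{N/2}|^2=1+O(\lambda).$$
By polarization, the real inner products satisfy $\langle z_t,z_{t'}\rangle=\langle\omega(t),\omega(t')\rangle+O(\lambda)$. Thus $z_0$ and $z_{N/4}$ are within $O(\lambda)$ of an orthonormal basis. Expanding in that basis, there are a real $s_0$ and a sign $\varsigma$ such that
$$z_t=\omega(s_0+\varsigma t)+O(\lambda)\quad\text{for all }t .$$

For each vertex $u$, choose $t_u$ such that $s_0+\varsigma t_u$ is within $1/2$ of $4u$ modulo $N$. These indices are distinct. Let $uv$ be an edge with $d=t_v-t_u>0$. Put $s^*=s_0+t_u$ if $\varsigma=1$, and $s^*=s_0-t_v+N/2$ if $\varsigma=-1$. In both cases
$$z_{t_u}-z_{t_v}=\omega(s^*)-\omega(s^*+d)+O(\lambda).$$
Moreover, modulo $N/2$, the numbers $s^*$ and $s^*+d$ are within $1/2$ of $4u$ and $4v$, in some order.

Comparison with (15) gives $(\omega(s)-\omega(s^*))(1-\omega(d))=O(\lambda)$. Since $|1-\omega(x)|\ge4\,\mathrm{dist}(x,N\mathbb Z)/N$, the distance from $s$ to $s^*$ modulo $N$ is $O(N^2\lambda)$, which is less than $1/2$. So $s$ and $s+d$ belong to adjacent vertices. By the definition of $K_d$, the last entries of $\xi_{t_u}$ and $\xi_{t_v}$ differ by $\pm1/3$ up to an error of $\lambda$.

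In each connected component of $\mathcal G$, subtract the last entry at a root. Every entry is then within $n\lambda$ of a multiple of $1/3$. Since $(2n+1)\lambda<1/3$, rounding gives a proper 3-coloring. ∎

## Appendix C: The entropy gap (Lemma 4)

Let $\pi(y)=\Pr(W=y)$, $r_y=\sqrt{\pi(y)}$ and $\bar\pi(y)=\frac1R\sum_j\pi(y-d_j)$. Let $(\Phi_y)_{y\in\mathbb Z}$ be independent variables, where $\Phi_y$ has the law of $\Phi$ given $W=y$ (any law if $\pi(y)=0$). By (7) and $\eta b^{-4}=\zeta^2$, the density $p$ of $(W+\Xi,\Phi+\Theta)$ satisfies
$$|A|\,p(y,\theta)\le\pi(y)\Pr(\theta-\Phi_y\in A)+\zeta^2\bar\pi(y).\tag{16}$$

Define $\Gamma=|A|\,p(W+\Xi,\Phi+\Theta)/\pi(W)$. Then
$$h(W+\Xi,\Phi+\Theta)=H(W)+\ln|A|+\mathbb E[-\ln\Gamma].$$
By (7), it suffices to show that $\mathbb E[-\ln\Gamma]\ge2\delta$.

*The main branch.* On this branch the conditional density of $(W,\Phi+\Theta)$ is at most $\pi(y)/|A|$. Hence $\mathbb E[\Gamma\mid\text{main}]\le\sum_y\int p(y,\theta)\,d\theta=1$. By Jensen's inequality, the branch contributes a nonnegative amount.

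*Branch $j$.* With $\Theta_j$ independent and uniform on $B_j$, let
$$s_j(y)=\Pr(\Theta_j+\Phi_y-\Phi_{y+d_j}\in A).$$
By (16),
$$\mathbb E[\Gamma\mid j,W=y]\le\frac{\pi(y+d_j)s_j(y)+\zeta^2\bar\pi(y+d_j)}{\pi(y)} .$$
Jensen's inequality, subadditivity of the square root and Cauchy–Schwarz give
$$\mathbb E[\sqrt\Gamma\mid j]\le\sum_yr_yr_{y+d_j}\sqrt{s_j(y)}+\zeta .$$
Since $-\ln\Gamma\ge2-2\sqrt\Gamma$, we obtain $\mathbb E[-\ln\Gamma\mid j]\ge E_j-2\zeta$, where
$$E_j=\sum_y\Big(r_y^2+r_{y+d_j}^2-2r_yr_{y+d_j}\sqrt{s_j(y)}\Big).$$

Each summand is at least $(r_y-r_{y+d_j})^2$. Completing the square shows that it is also at least $r_y^2(1-s_j(y))$. Put $v(y)=\sum_j(1-s_j(y))$ and $E=\sum_jE_j$. Because some $d_j$ equals 1,
$$\sum_y(r_y-r_{y+1})^2\le E,\qquad\sum_yr_y^2v(y)\le E.\tag{17}$$

*Using non-colorability.* Fix $y$, and apply Lemma 3 to each realization of $\xi_t=\iota(\Phi_{y+t})$. For some $t$ and $j$, the point $\Theta_j+\Phi_{y+t}-\Phi_{y+t+d_j}$ lies outside $A$ whatever the value of $\Theta_j$. Taking expectations gives $\sum_{t=0}^{N-1}v(y+t)\ge1$.

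Choose $t$ with $v(y+t)\ge1/N$. From $r_y^2\le2r_{y+t}^2+2(r_y-r_{y+t})^2$ and Cauchy–Schwarz,
$$r_y^2\le2N\sum_{x=y}^{y+N-1}\big[r_x^2v(x)+(r_x-r_{x+1})^2\big].$$
Summing over $y$ and using (17) gives $1\le4N^2E$. Therefore
$$\mathbb E[-\ln\Gamma]\ge\eta\Big(\frac ER-2\zeta\Big)\ge\eta(4\zeta-2\zeta)=2\delta .\qquad∎$$

## Appendix D: Small inputs cannot close the gap (Lemma 5)

We may take $(S,X)$ independent of $(\Xi,\Theta,\Upsilon)$.

*Removing the carry.* Let $\Phi=X-\lfloor X\rfloor$ and $\Upsilon'=(\Upsilon+\lfloor\Phi+\Theta\rfloor)\bmod M$. The variable $\Upsilon'$ is uniform and independent of $(X,\Xi,\Theta)$. Define
$$Y^*=\lfloor X\rfloor+\Upsilon'+\ell\,\Xi+\big((\Phi+\Theta)\bmod1\big).$$
Then $X+Z'=Y^*+M\varepsilon$, where $\varepsilon$ is a bit that equals 1 with probability at most $1/M$. Conditioning on $\varepsilon$ gives $h(X+Z')\ge h(Y^*)-h_b(1/M)$.

Write $\lfloor X\rfloor+\Upsilon'=\ell W+W'$ with $0\le W'<\ell$. Then
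$$h(Y^*)=H(W')+h(W+\Xi,\Phi+\Theta\mid W').$$
The triple $(W,W',\Phi)$ is independent of $(\Xi,\Theta)$, and $H(W)<\infty$. Applying Lemma 4 conditionally on $W'$ gives
$$h(X+Z')\ge H(\lfloor X\rfloor+\Upsilon')-\ln2+\delta-h_b(1/M).\tag{18}$$

*Comparing with $S$.* Let $\beta=\delta/12$. Take independent variables $U$, uniform on $[0,M)$, and $\Lambda$, with density proportional to $e^{-|x|/(\beta M)}$. Then $H(\lfloor X\rfloor+\Upsilon')=h(\lfloor X\rfloor+U)$.

The density $p$ of $\lfloor X\rfloor+U+\Lambda$ has a $1/(\beta M)$-Lipschitz logarithm. Following the entropy-continuity argument of Polyanskiy and Wu [19],
$$h(S)\le h(S+U+\Lambda)\le-\mathbb E\ln p(S+U+\Lambda)\le h(\lfloor X\rfloor+U+\Lambda)+\frac{\mathbb E|X-S|+1}{\beta M}.\tag{19}$$
By data processing,
$$h(\lfloor X\rfloor+U+\Lambda)-h(\lfloor X\rfloor+U)\le I(\Lambda;U+\Lambda)=h(U+\Lambda)-\ln M\le3\beta.\tag{20}$$

For the last step in (20), bound $h(U+\Lambda)$ by its cross-entropy with the density
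$$\frac{e^{-\mathrm{dist}(x,[0,M])/(\beta M)}}{M(1+2\beta)} .$$
At distance $x$ outside $[0,M]$, the density of $U+\Lambda$ is at most $e^{-x/(\beta M)}/(2M)$. So $\mathbb E\,\mathrm{dist}(U+\Lambda,[0,M])\le\beta^2M$, and the cross-entropy is at most $\ln M+2\beta+\beta$.

Finally, $3\beta=\delta/4$, and $M\ge400/\delta^2$ gives $h_b(1/M)+1/(\beta M)\le\delta/4$. Combining (18)–(20) proves the lemma. ∎
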